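# Limits of Optimality Conditions for the Unbalanced Procrustes Problem with Two Columns

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of $\|AQ-B\|_F^2$ over real $n\times 2$ matrices with orthonormal columns. With one column, the solution set has at most two components and a single inequality characterizes it. With two columns, we construct for every $n\ge4$ a problem with exactly $n-2$ optimal solutions, all nondegenerate. It follows that a necessary and sufficient optimality condition formed from the signs of analytic functions needs at least $n-3$ such functions. A test that uses only $A$, the Lagrange multiplier and scalar spectral sums of $Q$ needs at least $n-6$ sums, while $3n$ suffice. We also construct a unique optimal solution that is degenerate of order $2n-4$, so no derivative test of fixed order recognizes all strict local solutions.

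*Mathematics subject classification:* 65F99, 90C26, 90C46.

*Key words:* Procrustes problem, Stiefel manifold, Optimality condition, Multiple solutions, Lower bound.

## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times k}$ with $k<n$. The unbalanced Procrustes problem is

$$\min_{Q\in\mathcal S} f(Q),\qquad f(Q)=\|AQ-B\|_F^2,\qquad \mathcal S=\{Q\in\mathbb R^{n\times k}:Q^TQ=I\}.\tag{1.1}$$

A matrix $Q\in\mathcal S$ is *stationary* if

$$A^TAQ+Q\Lambda=A^TB,\qquad \Lambda=\Lambda^T.\tag{1.2}$$

Let $H$ be an orthogonal complement of $Q$. Zhang, Qiu and Du [13] showed that an optimal solution is stationary and has two further properties.

- **(N1)** $[Q,H]$ solves the balanced (square) problem with data $A$ and $[B,AH]$. In particular, $Q^TA^TB$ is positive semidefinite.
- **(N2)** The residual cannot be decreased within $\mathcal S$ by changing one column of $Q$.

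They also showed that a stationary point is optimal if

$$\sigma_{\min}^2(A)+\lambda_{\min}(\Lambda)\ge0,\tag{1.3}$$

and is a local solution if

$$\|A\Delta\|_F^2+\operatorname{tr}(\Delta\Lambda\Delta^T)>0\quad\text{for all }\Delta\ne0\text{ with }Q^T\Delta\text{ skew-symmetric}.\tag{1.4}$$

They left the sufficiency of (N2) open, and suggested that (N2) might be close to a necessary and sufficient condition. Other conditions are given in [2, 3, 11]. For example, (1.3) is necessary when the $k$ smallest singular values of $A$ coincide [2].

The two ends of the range of $k$ behave very differently. For $k=1$, condition (1.3) is necessary and sufficient [12], and the solution set is a point or a sphere. There is at most one local solution that is not optimal [5]. For the closely related trust-region subproblem, such a solution satisfies the second-order sufficient condition [10], and the optimal set admits an error bound with exponent $1/4$ [4]. For $k=n-1$, Shu [7] proved that (1.1) is NP-hard. That construction uses a growing number of columns, and so leaves room for a simple theory when $k$ is small. In this direction, Viklands [9] conjectured that even the weighted version of (1.1) has at most $2^k$ isolated minimizers, whatever the value of $n$.

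Our aim is to show that the simple theory ends at $k=1$. For real problems with $k=2$ and every $n\ge4$, we prove the following.

1. There can be exactly $n-2$ optimal solutions, all satisfying (1.4). A small change of $B$ keeps any prescribed nonempty subset of them optimal. The others become nonoptimal local solutions that still satisfy (N1), (N2) and (1.4). For $n\ge7$ the bound $2^k$ therefore fails even for global minimizers.
2. A characterization of optimality by the signs of analytic functions needs at least $n-3$ functions. A characterization by $A$, $\Lambda$ and spectral sums, such as entries of $Q^T(A^TA-\mu I)^{-1}Q$, needs at least $n-6$ sums. The second bound is sharp up to a constant factor.
3. In local coordinates at a unique optimal solution, $f$ can equal $\min f+t^{2n-4}+\|w\|^2$.

We do not claim that $n-2$ and $2n-4$ are the largest possible values. The lower bounds concern exact conditions of the stated forms. They do not exclude a polynomial-time algorithm for two columns, or a matrix inequality whose order grows with $n$.

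Section 2 solves a model problem of degree six, and Section 3 embeds it in (1.1). The consequences for global and for local optimality conditions are drawn in Sections 4 and 5.

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, and $x_\pm=\max(\pm x,0)$. "Optimal" always means globally optimal. A minimizer is *nondegenerate* if its Hessian is positive definite, which for (1.1) is condition (1.4). Throughout, $m=n-3\ge1$, and $k=2$ unless stated otherwise.

## 2. Structure of Solutions to a Model Problem

Let $\theta=(\rho,d,b)\in\mathbb R\times\mathbb R^m\times\mathbb R^m$ have positive entries, and let $D=\operatorname{diag}(d)$. The model problem is to minimize

$$F(\eta;\theta)=(\|\eta\|^2-\rho)^3+\eta^TD\eta-2b^T\eta,\qquad \eta\in\mathbb R^m.\tag{2.1}$$

Song, Xia and Liu [8] obtained many local nonglobal minimizers of a related problem by fixing the quadratic part and designing a convex function coupled to the squared norm. Here we keep a cubic function of the squared norm and design the quadratic part.

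For $\tau\ge0$ put

$$E(\tau)=\rho\tau+\sum_{i=1}^m\frac{b_i^2}{d_i+\tau},\qquad \eta(\tau)=(D+\tau I)^{-1}b.$$

Then $E'(\tau)=\rho-\|\eta(\tau)\|^2$ and $E''(\tau)>0$. With $s=\rho-\|\eta\|^2$, completing the square gives

$$F(\eta;\theta)=\tau s-s^3-E(\tau)+(\eta-\eta(\tau))^T(D+\tau I)(\eta-\eta(\tau))\tag{2.2}$$

for every $\tau\ge0$. The choice $\tau=3s^2$ shows that $F\ge R(s)$, where

$$R(s)=2s^3-E(3s^2),\qquad R'(s)=6s\,\big(s-E'(3s^2)\big).\tag{2.3}$$

The next lemma prescribes the minima of $R$ on $[0,\infty)$. Its proof uses two classical devices: splitting a polynomial into even and odd parts, as in Newman's approximation of $|x|$ [6], and the phase argument behind the Hermite–Biehler theorem.

**Lemma 2.1.** *Let $s_1,\dots,s_{m+1}$ be positive numbers, not necessarily distinct. There are $\theta$ with positive entries and distinct $d_i$, and constants $F_*$ and $\alpha>0$, such that*

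$$R(s)=F_*+\frac{2(s+\alpha)\prod_{j=1}^{m+1}(s-s_j)^2}{\prod_{i=1}^m(s^2+d_i/3)}.\tag{2.4}$$

*Proof.* Define $\alpha$ by $1/\alpha=\sum_j2/s_j$, and let $P(s)$ be the numerator in (2.4). Then $P(0)>0$ and $P'(0)=0$. Hence

$$P(s)=2s^3\,\Omega(s^2)+U(s^2),$$

where $\Omega$ is monic of degree $m$, and $U$ has degree $m+1$ with leading coefficient $2\alpha-4\sum_js_j<0$. Denote this coefficient by $-3\rho$.

For $\omega\ge0$ we have $P(\mathrm i\omega)=|P(\mathrm i\omega)|e^{-\mathrm i\vartheta(\omega)}$, where

$$\vartheta(\omega)=2\sum_j\arctan\frac{\omega}{s_j}-\arctan\frac\omega\alpha .$$

Since $\alpha<s_j$ for all $j$,

$$\vartheta'(\omega)=\sum_j\frac2{s_j}\left(\frac1{1+\omega^2/s_j^2}-\frac1{1+\omega^2/\alpha^2}\right)>0\qquad(\omega>0).$$

Thus $\vartheta$ increases from $0$ to $(m+\frac12)\pi$, and there are $0<\omega_1<\dots<\omega_m$ with $\vartheta(\omega_i)=i\pi$. At these points $P(\mathrm i\omega)=U(-\omega^2)-2\mathrm i\omega^3\Omega(-\omega^2)$ is real. Therefore $\Omega(x)=\prod_i(x+\omega_i^2)$, and $U(-\omega_i^2)$ has sign $(-1)^i$.

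As $\Omega'(-\omega_i^2)$ has sign $(-1)^{i-1}$, all residues of $U/\Omega$ are negative. So

$$\frac{P(s)}{\Omega(s^2)}=2s^3-3\rho s^2-F_*-\sum_{i=1}^m\frac{\beta_i}{s^2+\omega_i^2}$$

with $\beta_i>0$ and some constant $F_*$. Take $d_i=3\omega_i^2$ and $b_i=\sqrt{3\beta_i}$. $\square$

**Theorem 2.1.** *For the parameters of Lemma 2.1, $\min F=F_*$. The minimizers are exactly the points $\eta^j=\eta(3s_j^2)$, and $\|\eta^j\|^2=\rho-s_j$. If the $s_j$ are distinct, these $m+1$ minimizers are nondegenerate and affinely independent.*

*Proof.* If $s\ge0$, then (2.2) with $\tau=3s^2$ and (2.4) give $F\ge F_*$. Equality requires $s=s_j$ and $\eta=\eta^j$ for some $j$. If $s<0$, then (2.2) with $\tau=0$ gives $F>-E(0)=R(0)>F_*$. Conversely, $R'(s_j)=0$ implies $\rho-\|\eta^j\|^2=E'(3s_j^2)=s_j$, so $F(\eta^j;\theta)=F_*$.

Now let the $s_j$ be distinct. With $\tau=3s^2$, formula (2.2) expresses $F$ as $R(s)$ plus a nonnegative term, and both summands have a local minimum at $\eta^j$. Since $R''(s_j)>0$, the Hessian of the first vanishes only on directions orthogonal to $\eta^j$. On those directions the Hessian of the second is $2(D+3s_j^2I)$. This proves nondegeneracy.

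Finally, a function $c_0+\sum_ic_ib_i/(d_i+\tau)$ with $m+1$ zeros vanishes identically, and then all $c_i$ are zero. Hence no affine hyperplane contains all the $\eta^j$. $\square$

For example, $m=1$, $s_1=1$ and $s_2=2$ give $F=(\eta^2-34/9)^3+33\eta^2-120\eta$, with minimizers $5/3$ and $4/3$.

## 3. Embedding of the Model Problem in Two-Column Procrustes Problems

Let $M$ be symmetric and $C\in\mathbb R^{n\times k}$. For large $\mu$ set

$$A=(M+\mu I)^{1/2},\qquad B=A^{-1}C.\tag{3.1}$$

On $\mathcal S$, the residual $f$ differs from $\operatorname{tr}(Q^TMQ)-2\operatorname{tr}(C^TQ)$ by a constant. It is therefore enough to construct $M$ and $C$.

The cubic in (2.1) will come from the orthogonality of the two columns. The maximum of $a^Tp$ over unit vectors $p$ orthogonal to a unit vector $q$ is $\sqrt{\|a\|^2-(a^Tq)^2}$. A quadratic function of $q$ can cancel the Taylor expansion of this square root through degree two, which leaves a cubic leading term. Eliminating variables to produce a square root, together with a large penalty, is also the starting point of [7].

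**Lemma 3.1.** *Let $\Theta$ be a closed ball of parameters with positive entries. For small $h>0$ and $\theta\in\Theta$ there are functions*

$$\Phi_h(Q;\theta)=h^{-6}\big(\operatorname{tr}(Q^TMQ)-2\operatorname{tr}(C^TQ)+\kappa\big),\qquad Q\in\mathcal S,$$

*where $M=M^T$, $C$ and $\kappa$ depend on $h$ and $\theta$. There are also maps $\chi_h(\eta,w)\in\mathcal S$, independent of $\theta$, where $(\eta,w)\in\mathbb R^m\times\mathbb R^{m+3}$. They have the following properties.*

(a) *On any fixed ball, $\chi_h$ is a coordinate chart of $\mathcal S$ for all sufficiently small $h$. The function $\Psi(h,\eta,w,\theta)=\Phi_h(\chi_h(\eta,w);\theta)$ extends smoothly to $h=0$, and*

$$\Psi(0,\eta,w,\theta)=F(\eta;\theta)+\|w\|^2.$$

(b) *For every $c\in\mathbb R$ there is a ball $\mathcal B$ such that $\{Q:\Phi_h(Q;\theta)\le c\}\subset\chi_h(\mathcal B)$ for all $\theta\in\Theta$ and all sufficiently small $h$.*

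(c) *The matrix $M$ is the direct sum of a matrix of order $3$ and a diagonal matrix. Neither $M$ nor the first three rows of $C$ depend on $b$. Row $3+i$ of $C$ is $(0,h^5b_i)$.*

(d) *Uniformly on any fixed ball, the last $m$ rows of $\chi_h(\eta,w)$ are*

$$\big[\,-h^5(\eta/7+o(1)),\ \ h(\eta+o(1))\,\big].$$

*Proof.* All constants below are independent of $h$ and of $\theta\in\Theta$.

*Step 1. A function of an orthonormal pair.* Let $p,q\in\mathbb R^{m+2}$ be orthonormal, and write $q=(q_1,q_2,y)$ with $y\in\mathbb R^m$. Put

$$a=(-1,1,0),\qquad q^0=(\tfrac35,\tfrac45,0),\qquad z=a^Tq,\qquad u=q_2-\tfrac45 .$$

Let $\psi(z)=-2\nu\sqrt{2-z^2}$, so that $\psi'''(z)=12\nu z(2-z^2)^{-5/2}$. Fix $\nu>0$ by requiring $\psi'''(1/5)/6=(6/5)^3$.

Let $T_h$ be the Taylor polynomial of degree two of $\psi$ at $z_h=\frac15+\frac56\rho h^2$, and let $r_h=\psi-T_h$. We assume $z_h\le1/2$. Since $\|q-q^0\|^2=2-\frac65q_1-\frac85q_2$, we have

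$$z-z_h=\tfrac73u+\tfrac56\big(\|q-q^0\|^2-\rho h^2\big).\tag{3.2}$$

For a constant $L$ to be chosen, define

$$g_h(p,q)=Lu^2-T_h(z)+h^4y^TDy-2h^5b^Ty-2\nu a^Tp .\tag{3.3}$$

Equivalently,

$$g_h=Lu^2+r_h(z)+h^4y^TDy-2h^5b^Ty+V,\qquad V=2\nu\big(\sqrt{2-z^2}-a^Tp\big).\tag{3.4}$$

Because $a^Tp=(a-zq)^Tp$ and $\|a-zq\|^2=2-z^2$, the term $V$ is nonnegative. For $z^2<2$,

$$V=\nu\sqrt{2-z^2}\,\|p-\bar p(q)\|^2,\qquad \bar p(q)=\frac{a-zq}{\sqrt{2-z^2}} .$$

*Step 2. A global estimate.* The function $\psi'''$ increases on $[0,\sqrt2)$, so $r_h(z)\ge(z-z_h)^3$ for $z_h\le z\le\sqrt2$. For $z\le z_h$ we have $r_h(z)\ge-K_0|z-z_h|^3$ with a constant $K_0$. This follows from Taylor's theorem on $[-1,z_h]$ and from boundedness on $[-\sqrt2,-1]$.

By (3.2), $(z-z_h)_-\le\frac73|u|+\rho h^2$. As $|u|\le2$, there is a constant $K_1$ with

$$K_0(z-z_h)_-^3\le K_1(u^2+h^6).$$

Choose $L=K_1+1$. Since $h^4y^TDy-2h^5b^Ty\ge-h^6b^TD^{-1}b$, every orthonormal pair satisfies

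$$g_h\ge u^2+(z-z_h)_+^3+V-K_2h^6.\tag{3.5}$$

Suppose that $h^{-6}g_h$ is bounded above. Then $u=O(h^3)$, $(z-z_h)_+=O(h^2)$ and $V=O(h^6)$. Using (3.2) again, we obtain

$$q-q^0=O(h),\qquad u=O(h^3),\qquad p-\bar p(q)=O(h^3).\tag{3.6}$$

*Step 3. Local coordinates.* For $q$ near $q^0$, choose an orthogonal complement $W(q)$ of $[\bar p(q),q]$ that depends smoothly on $q$. The orthonormal pairs near $(\bar p(q^0),q^0)$ have coordinates $(y,u,v)\in\mathbb R^m\times\mathbb R\times\mathbb R^m$, given by

$$q=\Big(\sqrt{1-(\tfrac45+u)^2-\|y\|^2},\ \tfrac45+u,\ y\Big),\qquad p=\sqrt{1-\|v\|^2}\,\bar p(q)+W(q)v .$$

Substitute $y=h\eta$, $u=h^3\hat u$ and $v=h^3\hat v$. Then $(q-q^0)/h$ extends smoothly to $h=0$ with value $(0,0,\eta)$. By (3.2), $(z-z_h)/h^2$ extends smoothly with value $\frac56(\|\eta\|^2-\rho)$.

Moreover, $r_h(z)$ is $(z-z_h)^3$ times a smooth function of $(z,z_h)$ whose value at $(\frac15,\frac15)$ is $(6/5)^3$. Hence, by (3.4), $h^{-6}g_h$ extends smoothly to $h=0$ with value

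$$F(\eta;\theta)+L\hat u^2+\tfrac75\nu\|\hat v\|^2.\tag{3.7}$$

*Step 4. One more row.* In (3.3) only $q$ has a quadratic term, whereas (1.1) requires the same quadratic form for both columns. We correct this by moving almost all of the first column into a new row.

Write $g_h=q^TM_1q-2c_1^Tq+\kappa_1-2\nu a^Tp$, where

$$M_1=Le_2e_2^T-\tfrac12\psi''(z_h)aa^T+h^4\operatorname{diag}(0,0,D),$$

$$c_1=\tfrac45Le_2+\tfrac12\big(\psi'(z_h)-z_h\psi''(z_h)\big)a+h^5(0,0,b).$$

These coefficients are bounded. Put $C_1=[\nu h^{-4}a,\ c_1]$ and

$$f_1(X)=\operatorname{tr}(X^TM_1X)-2\operatorname{tr}(C_1^TX)+\kappa_1 .$$

Then

$$f_1([h^4p,q])=g_h(p,q)+h^8p^TM_1p .\tag{3.8}$$

For $Q\in\mathcal S$, let $\xi^T$ be its first row and $X$ the remaining block. With $\xi^0=(\sqrt{1-h^8},0)^T$, define

$$h^6\Phi_h(Q;\theta)=h^{-24}\|\xi-\xi^0\|^2+f_1(X).$$

This has the required form, with

$$M=\begin{bmatrix}h^{-24}&0\\0&M_1\end{bmatrix},\qquad C=\begin{bmatrix}h^{-24}(\xi^0)^T\\ C_1\end{bmatrix},$$

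and (c) holds.

Since $X^TX=I-\xi\xi^T$, a polar decomposition gives $X=[p,q]S(\xi)$ with $p,q$ orthonormal and

$$S(\xi)=(I-\xi\xi^T)^{1/2}=I-\frac{\xi\xi^T}{1+\sqrt{1-\|\xi\|^2}}.\tag{3.9}$$

For $\|\xi\|<1$, the correspondence between $Q$ and $(\xi,p,q)$ is a diffeomorphism. Note that $S(\xi^0)=\operatorname{diag}(h^4,1)$. Write $\xi=\xi^0+h^{15}\zeta$, and let $\chi_h(\eta,w)$ be the matrix $Q$ with coordinates $\eta$ and

$$w=\big(\sqrt L\,\hat u,\ \sqrt{7\nu/5}\,\hat v,\ \zeta\big).$$

We have

$$\sqrt{1-\|\xi\|^2}=h^4\sqrt{1-2h^7\zeta^T\xi^0-h^{22}\|\zeta\|^2}.$$

Thus, for bounded $\zeta$, the difference $S(\xi)-S(\xi^0)$ is $h^{11}$ times a function that is smooth up to $h=0$. Consequently $f_1(X)-f_1([h^4p,q])$ is $h^7$ times such a function. Together with (3.7) and (3.8), this proves (a). The last $m$ entries of $p$ are $-h\eta/7+o(h)$, which gives (d).

For (b), take any $Q\in\mathcal S$. The inequality

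$$\big|\sqrt{1-\|\xi\|^2}-h^4\big|\le2h^{-4}\|\xi-\xi^0\|$$

and (3.9) give $\|S(\xi)-S(\xi^0)\|=O(h^{11}\|\zeta\|)$, with no restriction on $\zeta$. On $\{\|X\|\le1\}$, the function $f_1$ has Lipschitz constant $O(h^{-4})$. Therefore

$$\Phi_h(Q;\theta)\ge\|\zeta\|^2+h^{-6}g_h(p,q)-K_3(h\|\zeta\|+h^2).$$

By (3.5), an upper bound on $\Phi_h$ bounds both $\|\zeta\|$ and $h^{-6}g_h$. By (3.6), $Q$ then lies in the chart and has bounded coordinates $(\eta,w)$. $\square$

## 4. Conditions for Global Solutions of Two-Column Procrustes Problems

A small perturbation usually destroys a tie between minimizers. The affine independence in Theorem 2.1 allows us to restore the tie exactly, and then to break it in any way we choose.

**Theorem 4.1.** *Let $n\ge4$, $k=2$ and $N=n-2$. There are a nonsingular $A$ and analytic families $B(\gamma),Q_1(\gamma),\dots,Q_N(\gamma)$, defined for $\gamma=(\gamma_2,\dots,\gamma_N)$ near $0\in\mathbb R^{n-3}$, with the following properties. Put $\gamma_1=0$. For the problem with data $(A,B(\gamma))$:*

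(a) *the $Q_j(\gamma)$ are distinct nondegenerate local solutions;*

(b) *$f(Q_j(\gamma))-f(Q_1(\gamma))=\gamma_j$ for all $j$;*

(c) *the optimal solutions are exactly those $Q_j(\gamma)$ for which $\gamma_j$ is smallest.*

*In particular, there are exactly $n-2$ optimal solutions when $\gamma=0$.*

*Proof.* Apply Lemma 2.1 with $s_j=j$ to obtain $\theta^0=(\rho,d,b^0)$, and apply Lemma 3.1 on a small ball about $\theta^0$. We keep $\rho$ and $d$ fixed and vary $b$. Let $\mathcal B$ be a closed ball as in Lemma 3.1(b) for $c=F_*+1$, enlarged so that the points $x^j=(\eta^j,0)$ are interior.

By Theorem 2.1, the $x^j$ are the only minimizers of $\Psi(0,\cdot,\theta^0)$, and they are nondegenerate. Choose disjoint closed balls $U_j\subset\mathcal B$ about them on which the Hessian is positive definite. By compactness and the implicit function theorem, there is $\delta\in(0,\frac12)$ such that, for $(h,b)$ near $(0,b^0)$:

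- $\Psi$ has a positive definite Hessian on $U_j$ and a unique critical point $x^j(h,b)$ there, which is interior and depends smoothly on $(h,b)$;
- the corresponding critical value $v_j(h,b)$ is less than $F_*+\delta$;
- $\Psi>F_*+2\delta$ on $\mathcal B\setminus\bigcup_jU_j$.

For small $h>0$ we also have $\Phi_h>F_*+1$ outside $\chi_h(\mathcal B)$. So all optimal solutions are among the points $Q_j=\chi_h(x^j(h,b))$.

The map $(h,b)\mapsto(v_j-v_1)_{j=2}^N$ vanishes at $(0,b^0)$. Its Jacobian with respect to $b$ at that point has rows $-2(\eta^j-\eta^1)^T$, and is nonsingular by affine independence. Hence for each small $h>0$ there is $b^*$ at which all $v_j$ coincide and the Jacobian is still nonsingular. Moreover, $b^*\to b^0$ as $h\to0$.

Fix such an $h$ and define $A,B$ by (3.1). By Lemma 3.1(c), $A$ is independent of $b$ and $B$ is affine in $b$. The analytic implicit function theorem shows that the $Q_j$ are analytic in $b$. Thus

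$$b\mapsto\gamma=\big(f(Q_j)-f(Q_1)\big)_{j=2}^N$$

is an analytic local diffeomorphism taking $b^*$ to $0$. Its inverse gives the required families. $\square$

From now on we use the family constructed in this proof, with $h$ sufficiently small. The necessary conditions of [13] do not distinguish among its $N$ points.

**Theorem 4.2.** *For all sufficiently small $\gamma$, each $Q=Q_j(\gamma)$ satisfies* (N1) *and* (N2), *the matrix $Q^TA^TB$ is positive definite, and*

$$\sigma_{\min}^2(AH)+\lambda_{\min}(\Lambda)>0.\tag{4.1}$$

*In particular, for every $n\ge4$ a two-column problem can have a unique optimal solution and $n-3$ nonoptimal points that satisfy all these conditions as well as* (1.2) *and* (1.4).

*Proof.* The norms $\|\eta^j\|$ are distinct. By Lemma 3.1(d), for small $h$ the matrices $Q_j(0)$ have pairwise different first columns and pairwise different second columns. Their last $m$ rows also have different Frobenius norms. That norm depends only on the column space, so the column spaces differ too.

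Suppose that (N2) fails at $Q_j(\gamma)$ along a sequence $\gamma\to0$. Then there are matrices with smaller residual that share a column with $Q_j(\gamma)$. They lie outside $\chi_h(U_j)$. A limit point of them is an optimal solution for $\gamma=0$ that differs from $Q_j(0)$ and shares a column with it. This is impossible.

Next let $\gamma=0$, and let $[G_1,G_2]$ solve the balanced problem in (N1). Its squared residual is $f(G_1)+\|A(G_2-H)\|_F^2$, and this is at most $f(Q)=\min f$. Therefore $G_2=H$ and $G_1$ is optimal. Since $G_1$ has the column space of $Q$, it equals $Q$. The balanced problem thus has a unique solution.

By [13, Theorems 2.1 and 2.2], an orthogonal $G$ solves a balanced problem with data $(A,\tilde B)$ if and only if $G^TA^T\tilde B$ is symmetric positive semidefinite, and the solution is unique only if $A^T\tilde B$ is nonsingular. Hence $[Q,H]^TA^T[B,AH]$ is positive definite at $\gamma=0$. For small $\gamma$, with $H$ chosen continuously, this matrix remains symmetric by (1.2) and positive definite by continuity. This gives (N1) and the definiteness of $Q^TA^TB$.

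Inequality (4.1) follows from (1.4) on taking $\Delta=Hxv^T$ with unit vectors $x$ and $v$. For the last assertion, take $\gamma_2,\dots,\gamma_N>0$. $\square$

**Remark.** Theorem 4.4 of [13] asserts that (1.2), (4.1) and the positive definiteness of $Q^TA^TB$ imply local optimality. We have not used that assertion, which fails as stated. Take

$$A^TA=\begin{bmatrix}4&0&3\\0&4&0\\3&0&4\end{bmatrix},\qquad Q=[e_1,e_2],\qquad\Lambda=-3I,$$

and define $B$ by (1.2). Then $Q^TA^TB=I$, and the left side of (4.1) equals $1$. However, the form in (1.4) equals $-3$ at the tangent vector $\Delta=[-e_2,\ e_1-e_3]$.

One might hope to reach a necessary and sufficient condition by adding a few more inequalities. For $k=1$ and fixed $A$, the left side of (1.3) is a single polynomial in $(B,Q)$, and its sign decides optimality. The following theorem shows that no bounded number of analytic functions does so for $k=2$. The last step of its proof is the classical sign argument for the number of inequalities needed to describe an orthant; compare the Bröcker–Scheiderer theory in [1].

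**Theorem 4.3.** *Let $n\ge4$ and $r\le n-4$. Let $\varphi_1,\dots,\varphi_r$ be real functions of $(B,Q)$, analytic near $(B(0),Q_1(0))$. They may depend on $A$ in any way. Arbitrarily near this point there are pairs $(B',Q')$ and $(B'',Q'')$ such that:*

(a) *$Q'$ is the unique optimal solution for $(A,B')$;*

(b) *$Q''$ is a nondegenerate local solution for $(A,B'')$ that is not optimal;*

(c) *each $\varphi_l$ has the same sign, positive, negative or zero, at the two pairs.*

*Proof.* Expand $\varphi_l(B(\gamma),Q_1(\gamma))$ as a power series in the $m=n-3$ variables $\gamma_j$. Discard the series that vanish identically.

Give the variables positive weights $\omega_2,\dots,\omega_N$ that are linearly independent over $\mathbb Q$. Each remaining series has a unique nonzero term $c_l\gamma^{\alpha_l}$ of least weight. For $\sigma\in\{\pm1\}^m$ and small $t>0$, its sign at the point $\gamma_j=\sigma_jt^{\omega_j}$ is therefore $\operatorname{sign}(c_l)\,\sigma^{\alpha_l}$.

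The conditions $\sigma^{\alpha_l}=1$ are at most $r<m$ homogeneous linear equations over the field with two elements. So they have a solution $\sigma\ne(1,\dots,1)$. The sign vectors $(1,\dots,1)$ and $\sigma$ give the same signs to all $\varphi_l$. By Theorem 4.1, $Q_1(\gamma)$ is the unique optimal solution for the first, and is not optimal for the second. $\square$

**Remark.** Semidefiniteness of a symmetric matrix of order $r$ is decided by the signs of the $r$ nonleading coefficients of its characteristic polynomial. Hence a characterization of the optimal stationary points by matrix inequalities with analytic entries must have total order at least $n-3$.

We now allow an arbitrary decision rule and restrict its input instead. Let $P_\mu$ be the orthogonal projector onto the eigenspace of $A^TA$ for the eigenvalue $\mu$. A *spectral sum* is a function

$$\ell(Q)=\sum_\mu\operatorname{tr}\big(Z_\mu\,Q^TP_\mu Q\big),\qquad Z_\mu\in\mathbb R^{2\times2}.$$

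Every entry of $Q^T\phi(A^TA)Q$, for any scalar function $\phi$, is a spectral sum. Once $\Lambda$ is given, (1.2) shows that the same holds with either copy of $Q$, or both, replaced by $A^TB$. Moments and resolvent evaluations are therefore included.

**Theorem 4.4.** *Let $n\ge7$ and $r\le n-7$. Let $Q=Q_1(0)$, and let $\Lambda$ be its multiplier. For any spectral sums $\ell_1,\dots,\ell_r$ there is a pair $(B',Q')$, arbitrarily near $(B(0),Q)$, such that:*

(a) *$Q'$ is a nondegenerate local solution for $(A,B')$ that is not optimal;*

(b) *$Q'$ has the same multiplier $\Lambda$, and $\ell_l(Q')=\ell_l(Q)$ for all $l$.*

*Thus a deterministic exact optimality test for two-column stationary points that sees only $A$, $\Lambda$ and adaptively chosen spectral sums needs at least $n-6$ sums in the worst case. On the other hand, $3n$ sums always suffice.*

*Proof.* Let $x_i^T$ be row $3+i$ of $Q$. Obtain $Q'$ by multiplying this row by $\sqrt{1+\epsilon t_i}$, for $i=1,\dots,m$. By the block structure in Lemma 3.1(c), both $Q'^TQ'-I$ and $\ell_l(Q')-\ell_l(Q)$ are linear in $\epsilon t$. Their vanishing imposes $r+3<m$ homogeneous equations. Choose a solution $t\ne0$.

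Put $b_i'=b_i^*\sqrt{1+\epsilon t_i}$, and let $B'$ be the corresponding matrix. Row $3+i$ of each side of (1.2) is multiplied by $\sqrt{1+\epsilon t_i}$, and the first three rows do not change. So $Q'$ is stationary for $(A,B')$ with multiplier $\Lambda$. For small $\epsilon$ it lies in $\chi_h(U_1)$, and hence equals $Q_1(\gamma(b'))$.

Since $b\mapsto\gamma$ is a local diffeomorphism, the derivative of $\gamma(b')$ with respect to $\epsilon$ at $0$ is nonzero. For small $\epsilon$ of a suitable sign, some $\gamma_j$ is negative, and $Q'$ is not optimal. For an adaptive test, apply this construction to the sums that the test requests at $Q$. It receives the same answers at $Q'$.

For the upper bound, the symmetric matrices $Q^TP_\mu Q$ have at most $3n$ independent entries in total. They determine $Q$ up to left multiplication by an orthogonal matrix commuting with $A^TA$. Given $\Lambda$, equation (1.2) transforms $A^TB$ by the same matrix. Such a transformation preserves optimality. $\square$

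The number of optimal solutions is preserved when columns are added in a suitable way. So, for fixed $k$, the number of isolated optimal solutions is bounded independently of $n$ if and only if $k=1$.

**Corollary 4.1.** *For every $k\ge2$ and $n\ge k+2$, some problem* (1.1) *has exactly $n-k$ optimal solutions.*

*Proof.* By Theorem 4.1, it suffices to add one row and one column without changing the number of solutions. Let $f_0(X)=\operatorname{tr}(X^TMX)-2\operatorname{tr}(C^TX)$, and replace $M,C$ by $\operatorname{diag}(M,0)$ and $\operatorname{diag}(C,t)$. An enlarged orthonormal matrix has the form

$$\begin{bmatrix}X&x\\ \xi^T&\omega\end{bmatrix},\qquad \|\xi\|^2\le1-\omega^2=\|x\|^2\le2(1-\omega).$$

As in (3.9), $X=YS(\xi)$ with $Y$ orthonormal and $\|S(\xi)-I\|\le\|\xi\|^2$. Hence the new objective satisfies

$$f_0(X)+x^TMx-2t\omega\ge f_0(Y)-2t+(2t-K)(1-\omega),$$

where $K$ depends only on $M$ and $C$. For $2t>K$, its minimizers are exactly the matrices $\operatorname{diag}(Y,1)$ with $Y$ optimal for $f_0$. $\square$

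## 5. Conditions for Local Solutions of Two-Column Procrustes Problems

Theorems 4.2 and 4.3 of [13] decide local optimality unless the form in (1.4) is positive semidefinite and singular. We show that derivative tests of bounded order cannot settle this remaining case. The example is obtained by letting all minimizers of the model problem coincide.

**Theorem 5.1.** *Let $n\ge4$ and $k=2$. For each $e\in\{2n-4,\,2n-5\}$ there are a problem* (1.1)*, a stationary point $Q$, and smooth coordinates $(t,w)\in\mathbb R\times\mathbb R^{2n-4}$ on $\mathcal S$, centered at $Q$, in which*

$$f=f(Q)+t^{e}+\|w\|^2.\tag{5.1}$$

*For $e=2n-4$, $Q$ is the unique optimal solution. For $e=2n-5$, it is not a local solution.*

*Proof.* Apply Lemma 2.1 with $s_1=\dots=s_{m+1}=1$ to obtain $\theta^0$, and apply Lemma 3.1 near $\theta^0$. The model has the unique minimizer $\eta^0=\eta(3)\ne0$, and $E'(3)=1$. Near $(\eta^0,0)$ we may use $s=\rho-\|\eta\|^2$ as one coordinate.

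For $(s,\theta)$ near $(1,\theta^0)$, let $\tau=\tau(s,\theta)$ solve $E'(\tau)=s$. Since $E''>0$, this function is smooth and $\partial_s\tau>0$. By (2.2), the restriction of $F+\|w\|^2$ to a level set of $s$ has a nondegenerate minimum at $(\eta(\tau),0)$.

The Morse lemma with parameters now gives coordinates $(s,\tilde w)$ on a fixed neighborhood $U$ of $(\eta^0,0)$ in which

$$\Psi=G(h,s,\theta)+\|\tilde w\|^2,\qquad G(0,s,\theta)=\tau s-s^3-E(\tau).$$

The coordinates and $G$ depend smoothly on $(h,\theta)$ near $(0,\theta^0)$.

At $h=0$ we have $\partial_sG=\tau-3s^2$. By (2.3),

$$R'(s)=6s\big(E'(\tau)-E'(3s^2)\big),$$

which is $\partial_sG$ times a positive smooth function. It follows from (2.4) that, at $(0,1,\theta^0)$, the $s$-derivatives of $G$ of orders $1,\dots,2m+1$ vanish and the next one is positive. After shrinking the neighborhoods, we may assume that $\partial_s^{2m+2}G>0$ throughout.

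Consider the map

$$J(h,\theta)=\big(\partial_s^{\,l}G(h,1,\theta)\big)_{l=1}^{2m+1}.$$

We claim that its Jacobian with respect to the $2m+1$ entries of $\theta$ is nonsingular at $(0,\theta^0)$. The expression $\tau s-s^3-E(\tau)$ is stationary in $\tau$. So the derivative of $G(0,s,\theta)$ in a direction $(\dot\rho,\dot d,\dot b)$ is $-\dot E(\tau(s,\theta^0))$, where

$$\dot E(\tau)=\dot\rho\,\tau+\sum_{i=1}^m\left(\frac{2b_i\dot b_i}{d_i+\tau}-\frac{b_i^2\dot d_i}{(d_i+\tau)^2}\right).$$

Suppose this direction is in the kernel. Since $\partial_s\tau>0$, the function $\dot E(\tau)-\dot E(3)$ vanishes to order at least $2m+2$ at $\tau=3$. Its product with $\prod_i(d_i+\tau)^2$ is a polynomial of degree at most $2m+1$, so it vanishes identically. The $d_i$ are distinct and the $b_i$ are nonzero, so the direction is zero. This proves the claim.

By the implicit function theorem, for all small $h>0$ and all small $\delta$ there is $\theta$ near $\theta^0$ with $J(h,\theta)=(0,\dots,0,\delta)$. Define $A,B$ by (3.1), and let $Q$ be the point $s=1$, $\tilde w=0$.

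If $\delta=0$, then $G(h,s,\theta)-G(h,1,\theta)$ is $(s-1)^{2m+2}$ times a positive smooth function. A change of the coordinate $s$ and a scaling give (5.1) with $e=2m+2=2n-4$. In particular, $Q$ is the only minimizer in $\chi_h(U)$, and its value $\Phi_h(Q;\theta)$ tends to $F_*$ as $h\to0$. Outside $\chi_h(U)$, Theorem 2.1 and Lemma 3.1(a), (b) show that $\Phi_h$ exceeds $F_*$ by a fixed positive amount for small $h$. So $Q$ is the unique optimal solution.

If $\delta\ne0$, the same difference is $(s-1)^{2m+1}$ times a smooth function that is nonzero at $s=1$. This gives (5.1) with the odd exponent $e=2n-5$, and $Q$ is not a local solution. $\square$

**Remark.** For $e=2n-4$, changing the sign of $t^e$ destroys the minimum and preserves all derivatives of order less than $2n-4$. Thus no sufficient condition that is valid for all smooth functions and uses only those derivatives can recognize $Q$. Likewise, the point with $e=2n-5$ passes every such necessary condition of order at most $2n-6$. Finally, at the unique optimal solution, an error bound

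$$\|\hat Q-Q\|_F\le K\big(f(\hat Q)-f(Q)\big)^{\beta}\qquad(\hat Q\in\mathcal S\text{ near }Q)$$

requires $\beta\le1/(2n-4)$. So the dimension-independent exponent $1/4$ of [4] has no analogue for two columns.
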